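# Graph Partitioning Is Optimal within a Factor of Four for Approximating Shapley Values of Strongly Sub-additive Games from Small Coalitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Shapley value of a strongly sub-additive game can be approximated by cutting its pairwise similarity graph into small groups and solving each group exactly. We show that no method confined to small coalitions has a much better guarantee, on any graph. Fix a weighted graph and k ≥ 2, and let τ be the weight of its lightest cut into groups of at most k agents. Over the strongly sub-additive games with this similarity graph, the best worst-case ℓ₁ error obtainable from coalitions of size at most k lies between τ/4 and τ. Moreover, any estimator with error δ on these games can be converted into an algorithm that finds a cut of weight at most 4δ, with groups drawn from the coalitions it evaluates. When no group of an optimal partition carries much of the cut, an Ω(τ) lower bound survives many evaluations of large coalitions. The lower bounds use monotone games that need not be submodular.

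**Keywords:** Coalitional game theory, Shapley value, Graph partitioning, Lower bounds

## 1. INTRODUCTION

Consider a platform that pays crowd workers according to their Shapley values. Evaluating a coalition means training a model on its contributions, or assembling it as a team. Often this is affordable only for small coalitions.

Azari Soufiani, Chickering, Charles and Parkes [1] give a method suited to this situation. They measure the similarity of each pair of agents, partition the resulting weighted graph, and compute Shapley values inside each group. For *strongly sub-additive* games, they bound each agent's error by twice the weight of the cut.

This makes a light cut sufficient for a good approximation. Is it necessary? A partition into groups of size k ignores almost all coalitions of size k. An estimator could instead combine overlapping groups, fit a surrogate game, or choose coalitions adaptively. One might expect such an estimator to succeed on some graphs that have no light cut, or at least to avoid the work of finding one. We show that, in the worst case over strongly sub-additive games, it can do neither.

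### 1.1 Our Contributions

Throughout, error is summed over agents, and guarantees are over all strongly sub-additive games with a given similarity graph. Let τ be the least weight of a cut into groups of size at most k, and let n be the number of agents.

- **Upper bound.** If each agent is charged half of its cut edges, the decomposition never overpays anyone. Its *total* error is at most the cut weight (Theorem 1). Summing the bound of [1] gives 2n times the cut weight.
- **A matching lower bound on every graph.** Every estimator confined to coalitions of size at most k has error at least τ/4, even with randomization, adaptivity and unlimited computation (Theorem 2). This is our main result. It extends to any family of coalitions that contains the pairs and is closed under subsets.
- **Estimators find partitions.** From O(n) simulated runs of any estimator with error δ, we extract a cut of weight at most 4δ with probability at least 9/10. Each group with more than two agents lies inside an evaluated coalition (Theorem 3).
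- **Large coalitions.** Suppose each group of an optimal partition has boundary weight at most b, and τ/b exceeds an absolute constant. Then error τ/160 requires Ω(τ/(b log n)) evaluations of coalitions larger than k (Theorem 4).

### 1.2 Related Work

The closest work is [1], which builds on the exact decompositions of Conitzer and Sandholm [8] and proves no lower bound. Yang et al. [20] bound the error of restricting a game to a neighborhood, and Pelegrina et al. [16] fit games of low interaction order. Permutation sampling [4, 13] evaluates coalitions of every size.

Earlier lower bounds concern other questions. Uribarri and Matakos [19] count the evaluations needed for *exact* values in games of bounded order, using games that vanish on all evaluated coalitions. Balkanski et al. [2] prove inapproximability from random samples. Work on incomplete games bounds the solutions consistent with partial data [5], and gives extremal completions for sub-additive and fractionally sub-additive functions [6, 15]. Those completions are not required to be strongly sub-additive. We know of no earlier bounds for this class that match on every similarity graph.

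We use several known tools. The half-edge rule is due to Deng and Papadimitriou [9], and the monotonicity of Shapley values in supermodular games to Sprumont [18]. Lovász [14] studies fractional graph partitions and their duals. Our rounding is a greedy form of that of Kleinberg and Tardos [11]. The maximization in Definition 3 is the selection problem of Rhys [17]. The sampling argument in §5 follows Clarkson [7] and Calafiore and Campi [3].

### 1.3 Outline

§2 gives definitions, and §3 proves the upper bound. §4 constructs the hard games and proves the main theorem. §5 extracts partitions from estimators, and §6 allows large coalitions. §7 explains what changes for submodular games and for the labels game of [1].

## 2. PRELIMINARY DEFINITIONS

A game on a set N of n agents is a function v : 2^N → ℝ with v(∅) = 0. For a vector β we write β(S) = Σ_{i∈S} β_i.

### 2.1 Shapley Value and Similarity

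For i ∈ T ⊆ N, let Sh_v(T, i) be the expected marginal contribution of i to its predecessors in a uniformly random order of T. These numbers are linear in v and sum to v(T). The Shapley value Sh_v is the vector with entries Sh_v(N, i).

The similarity metrics of [1] are

$$\mathcal M_2(S_1,S_2)=v(S_1)+v(S_2)-v(S_1\cup S_2),$$

$$\mathcal M_3(S_1,S_2,S_3)=\sum_a v(S_a)-\sum_{a<b}v(S_a\cup S_b)+v(S_1\cup S_2\cup S_3).$$

**DEFINITION 1** ([1]). *A game is* strongly sub-additive *if ℳ₂ ≥ 0 and ℳ₃ ≥ 0 for all sets, disjoint or not. Its* pairwise similarity graph *has weights w_ij = ℳ₂({i},{j}) for i ≠ j.*

For nonnegative weights w, let 𝒢(w) be the class of strongly sub-additive games with similarity graph w. We write w(S) for the total weight of the edges inside S, and w(S,T) for the weight between disjoint sets S and T.

### 2.2 Estimators

An *estimator* is given w and the singleton values. It evaluates v on coalitions of its choice and outputs a vector φ. It may be adaptive and randomized. It has *error δ* on a class if, for every game v in the class,

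$$\Pr\big[\|\varphi-Sh_v\|_1\le\delta\big]\ge 2/3.$$

A *query family* ℱ is a family of coalitions that is closed under subsets and contains all coalitions of size at most two. An *ℱ-estimator* evaluates only members of ℱ. The main example is ℱ_k, the coalitions of size at most k, where k ≥ 2.

### 2.3 Partitions

**DEFINITION 2.** *A* fractional partition *assigns weights y_T ≥ 0 to nonempty coalitions so that Σ_{T∋i} y_T = 1 for every i. For an edge e put p_e = Σ_{T⊇e} y_T, and define*

$$\operatorname{cut}(y)=\sum_e w_e(1-p_e).$$

Ordinary partitions are those with all weights in {0,1}, and for them this is the usual cut weight. Let τ(w,ℱ) be the minimum cut over partitions into members of ℱ. Let τ\*(w,ℱ) be the minimum over fractional partitions supported on ℱ.

We call v *balanced*, in the cost-sharing sense, if v(N) ≤ Σ_T y_T v(T) for every fractional partition y.

Since cut(y) = w(N) − Σ_T y_T w(T), linear programming duality gives

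$$\tau^*(w,\mathcal F)=w(N)-\min\{\beta(N):\ \beta(T)\ge w(T)\text{ for all }T\in\mathcal F\}.\tag{1}$$

The singleton constraints force β ≥ 0.

**LEMMA 1** (after [11]). *From a fractional partition y one can compute in polynomial time a partition with cut at most 2 cut(y), each of whose groups lies inside a set in the support of y. Hence τ\* ≤ τ ≤ 2τ\*.*

PROOF. Let U be the set of unassigned agents, initially N, and let Φ(U) = Σ_{e⊆U} w_e(1 − p_e). Making T∩U a group cuts new weight a_T = w(T∩U, U∖T) and lowers Φ by D_T = Φ(U) − Φ(U∖T).

The sets containing exactly one endpoint of e have total y-weight 2(1 − p_e). Those containing at least one have total y-weight 2 − p_e ≥ 1. Therefore

$$\sum_T y_Ta_T=2\Phi(U)\le 2\sum_T y_TD_T.$$

Sets that miss U contribute zero to both sides. So some T in the support meets U and has a_T ≤ 2D_T. Make T∩U a group and repeat. The total weight cut is at most 2Φ(N) = 2 cut(y). □

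## 3. A CORRECTED MULTI-ISSUE DECOMPOSITION

Define the *remainder* of v ∈ 𝒢(w) by removing its singleton and pairwise terms:

$$r(S)=v(S)-\sum_{i\in S}v(\{i\})+w(S).$$

**LEMMA 2.** *The remainder of any v ∈ 𝒢(w) satisfies:*

*(a) r(S∪T) ≤ r(S) + r(T) + w(S,T) for disjoint S and T;*

*(b) Sh_r(T,i) ≤ Sh_r(N,i) for i ∈ T ⊆ N.*

PROOF. Part (a) restates ℳ₂(S,T) ≥ 0. For (b), take distinct i, j ∉ S. Then

$$r(S\cup\{i,j\})-r(S\cup\{i\})-r(S\cup\{j\})+r(S)=\mathcal M_3(\{i\},\{j\},S)\ge0,$$

where ℳ₃ is computed for v. So marginal contributions in r grow with the coalition. A uniform order of N induces a uniform order of T, in which i has a subset of its original predecessors. Taking expectations proves (b). □

For a fractional partition y, define

$$\varphi^y_i=\sum_{T\ni i}y_T\Big(Sh_v(T,i)-\tfrac12\,w(\{i\},N\setminus T)\Big).$$

For an ordinary partition, this is the estimate of [1] less half the weight of the cut edges at i.

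**THEOREM 1.** *For every v ∈ 𝒢(w), we have φ^y ≤ Sh_v in every coordinate, and*

$$\|Sh_v-\varphi^y\|_1=\operatorname{cut}(y)+v(N)-\sum_T y_Tv(T).\tag{2}$$

*This is at most cut(y) if y is an ordinary partition or if v is balanced.*

PROOF. The Shapley value of the game S ↦ w(S) gives half of each edge to each endpoint. By linearity,

$$Sh_v(T,i)-\tfrac12 w(\{i\},N\setminus T)=v(\{i\})-\tfrac12 w(\{i\},N\setminus\{i\})+Sh_r(T,i).$$

By Lemma 2(b), the right side is largest at T = N, where it equals Sh_v(N,i). Averaging over T ∋ i gives φ^y ≤ Sh_v.

The ℓ₁ distance is therefore v(N) − φ^y(N). Also

$$\varphi^y(N)=\sum_T y_T\big(v(T)-\tfrac12w(T,N\setminus T)\big)=\sum_T y_Tv(T)-\operatorname{cut}(y).$$

This proves (2). The last claim follows from sub-additivity or from balancedness. □

The half-edge corrections sum to the cut weight, which gives the following.

**COROLLARY 1.** *On 𝒢(w), the uncorrected decomposition of [1] has total error at most twice the cut weight.*

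## 4. CONSTRUCTING GAMES WITH A GIVEN SIMILARITY GRAPH

We now turn any feasible solution of (1) into two games that agree on ℱ.

**DEFINITION 3.** *For edge weights u ≥ 0 and a vector β ≥ 0, let*

$$c_u(S)=\sum_{e:\,e\cap S\ne\emptyset}u_e,\qquad g_{u,\beta}(S)=\max_{T\subseteq S}\big(u(T)-\beta(T)\big).$$

The game c_u counts distinct labels when each pair e of workers shares u_e labels. Equivalently, it counts all submitted labels and deducts the duplicates. By max-flow min-cut, c_u + g_{u,β} is the same game with capped deductions. Each deducted duplicate must be charged to one of its two owners, and worker i can be charged at most β_i in total. The proofs do not use this interpretation.

**LEMMA 3.** *The game v = c_u + g_{u,β} is monotone, balanced and strongly sub-additive.*

PROOF. Write c = c_u and g = g_{u,β}. Both are monotone.

*Sub-additivity.* Let S₁ and S₂ be disjoint. Splitting a maximizer for S₁∪S₂ gives

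$$g(S_1\cup S_2)\le g(S_1)+g(S_2)+u(S_1,S_2).$$

Also c(S₁∪S₂) = c(S₁) + c(S₂) − u(S₁,S₂). Adding proves the disjoint case, and monotonicity extends it to overlapping sets.

*Balancedness.* Let y be a fractional partition and U a maximizer for g(N). Using U∩T as a candidate for g(T),

$$\sum_T y_Tg(T)\ge\sum_{e\subseteq U}u_ep_e-\beta(U)\ge g(N)-\sum_e u_e(1-p_e).$$

Add this to the identity Σ_T y_T c(T) = c(N) + Σ_e u_e(1 − p_e).

*The three-set inequality.* Fix arbitrary sets S₁, S₂, S₃, and call an edge *central* if it meets all three. By inclusion-exclusion, ℳ₃(S₁,S₂,S₃) for the game c is the total weight of the central edges. So we must show

$$g(S_1\cup S_2\cup S_3)+\sum_a g(S_a)+\sum_{e\text{ central}}u_e\ \ge\ \sum_{a<b}g(S_a\cup S_b).\tag{3}$$

Let T_ab = T_ba be a maximizer for S_a∪S_b, and let t(i) be the number of these three sets that contain i. Put U₀ = T₁₂∪T₁₃∪T₂₃. We build sets U_a ⊆ S_a for a = 1, 2, 3 by the following rules, in which a, b, d are distinct indices.

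- If t(i) ≤ 1, put i in none of them.
- If t(i) = 2, say i ∈ T_ab∩T_ad, put i in U_a when i ∈ S_a. Otherwise i ∈ S_b∩S_d, and we put i in U_{min(b,d)}.
- If t(i) = 3, then i lies in at least two of the sets S_a. Put i in U_a for the two smallest such indices.

Each agent i lies in exactly t(i) of the sets U₀, …, U₃. Hence

$$\sum_{a=0}^3\beta(U_a)=\sum_{a<b}\beta(T_{ab}).\tag{4}$$

For an edge e, let t(e) count the sets T_ab that contain e, and let s(e) count the sets U₀, …, U₃ that contain e. We claim that

$$s(e)+\mathbf 1[e\text{ is central}]\ge t(e).\tag{5}$$

If t(e) ≥ 1 then e ⊆ U₀. This settles t(e) ≤ 1, and also t(e) = 2 for central edges. Three cases remain.

1. *t(e) = 2, with e ⊆ T_ab∩T_ad, and e misses S_a.* Both endpoints lie in S_b∩S_d and not in S_a. Each is placed in U_{min(b,d)}, whether its own count is 2 or 3. So s(e) ≥ 2.
2. *t(e) = 2, with e ⊆ T_ab∩T_ad, and e misses S_b or S_d.* Both endpoints lie in S_a, and neither lies in all of S₁, S₂, S₃. Each is placed in U_a, whether its own count is 2 or 3. So s(e) ≥ 2.
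3. *t(e) = 3.* Each endpoint lies in two of U₁, U₂, U₃, so they share one, and s(e) ≥ 2. If e is not central, it misses some S_a. Then both endpoints lie in U_b and U_d, and s(e) = 3.

This proves (5). Multiply (5) by u_e, sum over edges, and subtract (4):

$$\sum_{a=0}^3\big(u(U_a)-\beta(U_a)\big)+\sum_{e\text{ central}}u_e\ \ge\ \sum_{a<b}g(S_a\cup S_b).$$

Since U₀ ⊆ S₁∪S₂∪S₃ and U_a ⊆ S_a for a = 1, 2, 3, this implies (3). □

**LEMMA 4.** *Let ℱ be a query family, let 0 ≤ u ≤ w, and suppose β(T) ≥ u(T) for all T ∈ ℱ. Then c_w and c_w + g_{u,β} are monotone balanced games in 𝒢(w) that agree on ℱ. The second has remainder g_{u,β}, and g_{u,β}(N) ≥ u(N) − β(N).*

PROOF. With very large β, Lemma 3 applies to the games c_w and c_{w−u} themselves. Its three properties are preserved under addition, so they also hold for

$$c_w+g_{u,\beta}=c_{w-u}+(c_u+g_{u,\beta}).$$

Since ℱ is closed under subsets, g_{u,β} vanishes on ℱ, and in particular on singletons and pairs. The game c_w has similarity graph w and remainder zero. The final inequality comes from taking T = N in Definition 3. □

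**THEOREM 2.** *Let w ≥ 0 be any weighted graph and ℱ any query family. Write τ = τ(w,ℱ) and τ\* = τ\*(w,ℱ).*

*(a) The infimum E of the errors of ℱ-estimators on 𝒢(w) satisfies*

$$\tau/4\ \le\ \tau^*/2\ \le\ E\ \le\ \tau.$$

*(b) On the balanced games in 𝒢(w), consider ℱ-estimators that never pay any agent more than its Shapley value. Their least error is exactly τ\*.*

PROOF. Both upper bounds follow from Theorem 1, applied to an optimal partition or an optimal fractional partition. These estimators evaluate only subsets of members of ℱ.

For the lower bounds, take β optimal in (1), and let v₀ = c_w and v₁ = c_w + g_{w,β}. By Lemma 4, both are balanced games in 𝒢(w), they agree on ℱ, and v₁(N) − v₀(N) ≥ τ\*. Their Shapley values are therefore at ℓ₁ distance at least τ\*.

With the same random seed, an ℱ-estimator gives the same output φ on both games. If it has error δ, this output is within δ of both Shapley values with probability at least 1/3. So 2δ ≥ τ\*, and Lemma 1 completes (a).

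If the estimator never overpays on v₀, then φ(N) ≤ v₀(N). Its error on v₁ is then at least v₁(N) − v₀(N) ≥ τ\*, which proves (b). □

For ℱ_k, the upper bound uses at most n2^k evaluations beyond the pairs. Evaluating every other coalition of size at most k improves the guarantee by at most a factor of four.

## 5. RECOVERING A PARTITION FROM ANY ESTIMATOR

Theorem 2 shows that an accurate estimator can exist only if a light cut exists. We next show that the estimator also locates one. This needs a further argument, because a randomized estimator may evaluate different coalitions on every run.

---
**Algorithm 1.** Partition extraction from an estimator 𝒜 and a graph w.

1. Run 𝒜 independently R = 30n times on the game c_w.
2. Let ℱ consist of all subsets of the evaluated coalitions and all coalitions of size at most two.
3. Compute a fractional partition supported on ℱ with minimum cut.
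4. Round it by Lemma 1 and return the result.
---

**THEOREM 3.** *Suppose 𝒜 has error δ on 𝒢(w). With probability at least 9/10, Algorithm 1 returns a partition with cut at most 4δ. Each group has at most two agents or lies inside an evaluated coalition. For rational w, steps 2–4 take time polynomial in the size of w and the number of evaluations.*

PROOF. By Lemma 1, for the first claim it suffices to show that Pr[τ\*(w,ℱ) > 2δ] ≤ 1/10.

For the analysis, add an independent run numbered 0. For t = 0, …, R, let K_t be the set of vectors β that satisfy β(T) ≥ w(T) whenever |T| ≤ 2 or T lies inside a coalition evaluated in run t. These are polyhedra in the nonnegative orthant, and they have a common point.

Order vectors lexicographically by (β(N), β₁, …, β_n). Let β\* be the least point of the intersection of all the K_t. Let β^{−t} be the least point when K_t is omitted. These points exist by compactness.

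*A fresh run rarely adds a violated constraint.* The set L of vectors that strictly precede β\* is convex, and L, K₀, …, K_R have empty intersection. By Helly's theorem in ℝⁿ, some subfamily of at most n + 1 of these sets has empty intersection. This subfamily must include L, so it includes at most n of the K_t. For every other index t we have β^{−t} = β\* ∈ K_t. The runs are exchangeable, so

$$\Pr[\beta^{-0}\notin K_0]\le \frac n{R+1}.\tag{6}$$

*A heavy cut forces a violation.* Condition on runs 1, …, R, and suppose τ\*(w,ℱ) > 2δ. The vector β = β^{−0} is optimal in (1). By Lemma 4, the games c_w and c_w + g_{w,β} lie in 𝒢(w), and their Shapley values are more than 2δ apart.

Run 𝒜 on both games with the seed of run 0. With probability at least 1/3 it is within δ on both, and then its two outputs differ. But if β ∈ K₀, then g_{w,β} vanishes on every coalition evaluated in run 0, so the two executions coincide. Hence β ∉ K₀ with conditional probability at least 1/3. Together with (6), this gives

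$$\Pr[\tau^*(w,\mathcal F)>2\delta]\le\frac{3n}{R+1}<\frac1{10}.$$

*Running time.* Represent ℱ by the list of evaluated coalitions and pairs. To separate the constraints of (1), minimize the submodular function β(T) − w(T) over the subsets of each listed coalition. The ellipsoid method then solves (1) in polynomial time and returns an optimal fractional partition of polynomial support [10]. □

Minimizing the cut into groups of size at most k is the *k-Edge Separator* problem. Theorems 1 and 3 give reductions in both directions.

**COROLLARY 2.** *An α-approximation algorithm for weighted k-Edge Separator yields an ℱ_k-estimator with error ατ(w,ℱ_k) on 𝒢(w), using 2^k poly(n) additional operations. Conversely, an ℱ_k-estimator with this error for every w yields a randomized 4α-approximation algorithm, with polynomial overhead.*

For example, Lee [12] gives a polynomial-time O(log k)-approximation for unweighted k-Edge Separator. For 0/1 similarities, this yields an estimator within O(log k) of the best possible, in time 2^k poly(n).

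## 6. ALLOWING SOME LARGE COALITIONS

The two games in Theorem 2 differ on the grand coalition, whose value is often known. Sometimes this one value removes all error, as when n = k + 1. If the cut is spread over many groups, however, many large coalitions are needed.

**THEOREM 4.** *Let P be a partition attaining τ = τ(w,ℱ_k) > 0, and let b = max_{C∈P} w(C, N∖C). Suppose an estimator has error τ/160 on 𝒢(w). Suppose it evaluates any number of coalitions of size at most k, and at most m others. Then*

$$m\ \ge\ \frac{\tau/(640\,b)-\ln 3}{\ln(32n^2+1)}.$$

PROOF. We may assume τ ≥ 96b, since otherwise the right side is negative. Select each group of P independently with probability 1/2, and let A be the union of the selected groups. We hide a game inside A.

*Step 1: A keeps a heavy cut.* Let X be the weight of the edges that are cut by P and lie inside A. Then 𝔼X = τ/4.

Write X as a weighted sum, over pairs of groups, of the indicators that both groups are selected. Two such indicators are independent unless the pairs share a group, and their covariance is always at most 1/4. The pairs that meet a given pair have total weight at most 2b. So Var X ≤ bτ/2. Call A *good* if X ≥ τ/8. By Chebyshev's inequality,

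$$\Pr[A\text{ is not good}]\le 32b/\tau\le1/3.$$

Let w^A keep only the edges inside A, and let Q be any partition into groups of size at most k. Use Q inside A and P outside A. The resulting partition has cut τ − X + cut_{w^A}(Q), which is at least τ because P is optimal. Hence τ(w^A,ℱ_k) ≥ X. For good A, Lemma 1 gives τ\*(w^A,ℱ_k) ≥ τ/16.

*Step 2: the hidden game.* Put η = τ/(32n²). Round w^A down to multiples of η to obtain u. Round an optimal solution of (1) for w^A and ℱ_k up to multiples of η to obtain β. Let g^A = g_{u,β}.

By Lemma 4, the game v^A = c_w + g^A lies in 𝒢(w) and agrees with c_w on ℱ_k. At most n² numbers were rounded, so for good A,

$$g^A(N)\ge\tau/16-n^2\eta=\tau/32.$$

For every A, applying Lemma 2(a) along the groups of P gives g^A(N) ≤ τ. Since g^A is monotone, all its values are multiples of η in [0,τ]. There are Λ = 32n² + 1 such numbers.

Let σ^A be the Shapley value of g^A. It is nonnegative. It vanishes outside A, because agents there have no edges in u. For each C ∈ P, Lemma 2(b) and then Lemma 2(a) give

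$$\sigma^A(C)=g^A(N)-\sigma^A(N\setminus C)\le g^A(N)-g^A(N\setminus C)\le w(C,N\setminus C)\le b.$$

*Step 3: one output suits few sets A.* Put δ = τ/160 and fix any vector z. Let z_C be the point of [0,b] nearest to z(C). Suppose A is good and ‖z − σ^A‖₁ ≤ δ. Then Σ_C |z_C − σ^A(C)| ≤ δ, and so

$$\sum_{C\in P}z_C\ge\tau/32-\delta=4\delta,\qquad\sum_{C\not\subseteq A}z_C\le\delta.$$

The first condition does not depend on A. When it holds, the second sum has independent terms in [0,b] and mean μ ≥ 2δ. The Chernoff bound gives probability at most exp(−μ/(8b)) that this sum is at most μ/2. Thus, for every fixed z,

$$\Pr\big[A\text{ is good and }\|z-\sigma^A\|_1\le\delta\big]\le e^{-\tau/(640b)}.\tag{7}$$

*Step 4: counting outputs.* Fix the estimator's seed and run it on v^A. Small coalitions have the same values for every A, and each large coalition has at most Λ possible values. So there are at most Λ^m possible outputs φ.

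Apply (7) to each vector z = φ − Sh_{c_w}, and average over seeds. The estimator succeeds with probability at least 2/3 for every A, so

$$\tfrac23\le\tfrac13+\Lambda^m e^{-\tau/(640b)}.$$

Taking logarithms proves the theorem. □

Suppose k divides n and n ≥ 2k. The cycle with unit weights has τ = n/k and b = 2. The complete graph with unit weights has τ = n(n − k)/2 and b = k(n − k). In both cases τ/b = n/(2k). Once n/k is large, error τ/160 therefore requires Ω(n/(k log n)) large coalitions.

## 7. A CROWD-LEARNING SETTING

Our lower bounds concern the full class of games for which [1] states its guarantee. They can fail on smaller classes.

Suppose v ∈ 𝒢(w) is also submodular. The identity in the proof of Lemma 2 then places every second difference of v in i and j between −w_ij and 0. If w_ij = 0, all interaction terms containing both agents vanish. So if the edges of positive weight contain no clique on k + 1 agents, coalitions of size at most k determine the game, however heavy the cut.

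For the labels game of [1] and k = 2, we can identify the quantity that replaces the cut. Allow weighted items, and let m_C ≥ 0 be the weight of the items labeled by exactly the workers in C. Then

$$v(S)=\sum_{C:\,C\cap S\neq\emptyset}m_C,\qquad w_{ij}=\sum_{C\ni i,j}m_C.$$

These games are strongly sub-additive, since ℳ₂ and ℳ₃ are weights of commonly labeled items. Let ν(w) be the fractional triangle packing number. This is the maximum of Σ_K λ_K over weights λ ≥ 0 on triangles K, subject to Σ_{K⊇e} λ_K ≤ w_e for every edge e.

**PROPOSITION 1.** *On weighted labels games with similarity graph w, the best error of an ℱ₂-estimator lies between ν(w)/2 and 3ν(w).*

PROOF. By (2), the partition into singletons has error

$$\sum_{|C|\ge3}m_C\,\frac{(|C|-1)(|C|-2)}2.$$

For each C with |C| ≥ 3, add weight m_C/(|C| − 2) to every triangle inside C. This is a feasible packing of value Σ_{|C|≥3} m_C |C|(|C| − 1)/6, which is at least a third of the error.

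For the lower bound, start from the labels game c_w and an optimal packing λ. For each triangle K, subtract λ_K from m_e for its three edges e. Add λ_K to m_K, and to m_{\{i\}} for each i ∈ K. The weights remain nonnegative, and the values of singletons and pairs do not change. The value of N rises by ν(w). The two-game argument of Theorem 2 now applies. □

We leave open the corresponding characterization for labels games when k ≥ 3, and the best constant in Theorem 2(a).
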